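# The Safety Guaranteed by a Continuing PCTL Specification Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety specification is meant to keep a system away from failure. Continuing PCTL (CPCTL), the nested safety logic of Ohlmann, Hamel-De le Court and Belardinelli, attaches to each formula a propositional invariant, its *literal projection*. A system that maintains this invariant almost surely satisfies the formula. We ask how much of the converse holds: with what probability must a model of the formula maintain the invariant?

We show that this probability admits no nontrivial approximation. For every $\varepsilon>0$, no algorithm separates the formulas whose models all stay safe with probability at least $1-\varepsilon$ from those with a finite model that fails almost surely. Comparing the probability with a threshold is decidable up to nesting depth two and undecidable from depth three. Consequently, entailment and equivalence in CPCTL are $\Pi^0_1$-complete, although satisfiability is trivial and every false entailment has a finite countermodel.

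## 1 Introduction

Nested probabilistic specifications can constrain the risk a system faces at later times as well as at the start. Ohlmann, Hamel-De le Court and Belardinelli [1] introduced CPCTL for this purpose and gave a synthesis algorithm for it. The logic has no disjunction, no next operator, no negation above the atoms, and only a restricted weak until. Its theory rests on the literal projection $\mathtt L(\Phi)$ of a formula $\Phi$, a conjunction of literals such that

$$\mathbb P_{\ge1}[\mathbf G\,\mathtt L(\Phi)]\ \models\ \Phi\ \models\ \mathtt L(\Phi).\tag{1}$$

Suppose that a controller is certified to satisfy $\Phi$, and that we know nothing else about it. How likely is it to keep $\mathtt L(\Phi)$ true forever? We call the best lower bound the *guarantee* $g(\Phi)$. It is the largest $q$ for which $\Phi$ entails the plain avoidance constraint $\mathbb P_{\ge q}[\mathbf G\,\mathtt L(\Phi)]$.

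One might expect the guarantee to be computable. Every satisfiable formula has a one-state model. A model can be stopped at any point and remains a model. Moreover, the usual device for undecidability proofs in PCTL, an almost-sure invariant with nested probabilities, collapses in CPCTL to a propositional invariant. We show that the expectation is nevertheless false.

**Contributions.**

1. **An inapproximability theorem.** No algorithm distinguishes $g(\Phi)=0$ from $g(\Phi)\ge1-\varepsilon$, even at nesting depth six (Theorem 4). The gap is optimal, since $g(\Phi)=1$ is decidable (Proposition 2).
2. **The exact depth at which decidability is lost.** At depth at most two, $g(\Phi)$ is an algebraic number that can be computed (Theorem 1). At depth three, $g(\Phi)\ge q$ is undecidable (Theorem 3).
3. **A classification of entailment and equivalence.** Both are $\Pi^0_1$-complete for CPCTL, so neither has a sound and complete recursively enumerable proof system (Theorem 3).

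Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 defines the guarantee and gives the positive results. Sec. 5 encodes probabilistic automata in CPCTL, and Sec. 6 amplifies this encoding into a gap. Sec. 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

**Synthesis.** PCTL synthesis with history-dependent policies is undecidable [3]. For CPCTL, [1] gives a value iteration algorithm that succeeds under a generalized Slater assumption. Synthesis looks for one good policy in a given MDP. Our question concerns all models of a formula, and our results do not affect those of [1].

**Undecidability of PCTL satisfiability.** The closest results are those of Chodil and Kučera. They proved that general and finite PCTL satisfiability are undecidable [6], and then extended this to the $\mathbf F,\mathbf G$-fragment with Boolean connectives [7]. The reduction in [6] uses formulas $\Phi_1\wedge\mathbb P_{\ge1}[\mathbf G\,\Phi_2]$, where $\Phi_2$ is a disjunction that describes every step of a counter machine.

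In CPCTL, $\mathbb P_{\ge1}[\mathbf G\,\Phi_2]$ is equivalent to $\mathbb P_{\ge1}[\mathbf G\,\mathtt L(\Phi_2)]$ by [1, Lemma 1], so such invariants cannot drive a computation. We keep the idea of storing numbers as probabilities [3, 6]. Our models may violate the intended invariants, and we prove that violations cost more than they gain.

**Decidable fragments.** Satisfiability is decidable for qualitative PCTL [4] and for several quantitative fragments [5, 11]. Our depth-two proof uses ideas from this work: pruning by Carathéodory's theorem [4], skipping irrelevant states [11], and replacing part of a model by a loop [5]. Lemmas 1 and 2 adapt two known principles: next-free safety formulas are preserved by weak simulation [2], and violations of safety have finite witnesses [10].

**Probabilistic automata.** We reduce from their emptiness problem [8, 12, 13]. Creating a gap by repeating a rarely successful test goes back to Freivalds [9] and to Condon and Lipton [8]. The difficulty here is to enforce the repetition in CPCTL.

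**Summary.** Table 1 places our results among the known ones.

| Problem | Class | Status |
|---|---|---|
| Satisfiability | PCTL, $\mathbf F,\mathbf G$-fragment | Undecidable [7] |
| Satisfiability | CPCTL | Trivial, by (1) [1] |
| Computing $g$ | CPCTL with $\mathbf G$ only | PTIME (Prop. 1) |
| $g=1$ | CPCTL | Decidable (Prop. 2) |
| Computing $g$ | CPCTL, depth $\le2$ | Computable exactly (Thm. 1) |
| $g\ge q$, entailment, equivalence | CPCTL, depth 3 | $\Pi^0_1$-complete (Thm. 3) |
| $g=0$ versus $g\ge1-\varepsilon$ | CPCTL, depth 6 | Undecidable (Thm. 4) |

*Table 1: Satisfiability, entailment and guarantees.*

## 3 Preliminaries

### 3.1 Stochastic Models

**Markov chains.** A Markov chain has countably many states, an initial state, and a labelling of states by subsets of a finite set of atoms. We write $\mathbb P(\varphi\mid s)$ for the probability that a path from $s$ satisfies $\varphi$.

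**Trees.** A *finite tree* is a finite Markov chain whose graph is a tree rooted at the initial state, except that its leaves are absorbing. Its other nodes are *internal*. The *mass* $\mu(h)$ of a node is the probability of reaching it. A finite tree is determined by its shape, its labels and the masses of its leaves. An *antichain* is a set of nodes no two of which lie on a common branch. Functions on nodes are extended to antichains by summation.

**Probabilistic automata.** A probabilistic automaton $\mathcal A$ with $n$ states consists of a rational initial distribution $\iota$ (a row vector), rational stochastic matrices $M_1,M_2$, and a vector $f\in\{0,1\}^n$. Put $u=f-\frac12\mathbf 1$, and $M_w=M_{w_1}\cdots M_{w_m}$ for $w\in\{1,2\}^*$. The automaton is *nonempty* if $\iota M_wu>0$ for some $w$, and *empty* otherwise. The halting problem many-one reduces to nonemptiness; see [13, Theorem 1 and Sec. 4]. Thus emptiness is $\Pi^0_1$-hard.

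### 3.2 Continuing PCTL

We abbreviate $\Phi_1\,\mathbf W\,(\Phi_1\wedge\Phi_2)$ by $\Phi_1\,\mathbf C\,\Phi_2$, and call $\Phi_1$ the *guard* and $\Phi_2$ the *goal*. The formulas of CPCTL [1] are

$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\mathbb P_{\ge p}[\Phi\,\mathbf C\,\Phi].$$

Thresholds are rational and lie in $(0,1]$; an operator with threshold $0$ is replaced by the empty conjunction. We write $\mathbf G\,\Phi$ for $\Phi\,\mathbf C\,(a\wedge\neg a)$. The *depth* of a formula is its nesting depth of probabilistic operators.

A path satisfies $\Phi_1\,\mathbf C\,\Phi_2$ if and only if **every position that violates the guard is strictly preceded by a position that satisfies the goal**. In particular, $\mathbb P_{\ge p}[\Phi_1\,\mathbf C\,\Phi_2]\models\Phi_1$.

The *literal projection* [1] fixes literals, commutes with $\wedge$, and satisfies $\mathtt L(\mathbb P_{\ge p}[\Phi_1\,\mathbf C\,\Phi_2])=\mathtt L(\Phi_1)$. By (1), an absorbing state satisfies $\Phi$ exactly when it satisfies $\mathtt L(\Phi)$.

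For a set $B$ of atoms and a rational $r\in[0,1)$, put

$$\mathrm{no}(B)=\bigwedge_{a\in B}\neg a,\qquad [B\le r]=\mathbb P_{\ge1-r}[\mathbf G\,\mathrm{no}(B)].$$

The second formula says that an atom of $B$ is ever seen with probability at most $r$.

**Bounded models.** The existence of a model with at most $m$ states for a given PCTL formula is effectively expressible in the first-order theory of the reals (see [5]). One enumerates the graphs, labellings and truth sets of subformulas, and describes the probabilities by linear equations. Thresholds may be left as free variables. This theory has effective quantifier elimination [14].

## 4 The Guarantee of a Specification

### 4.1 Definition and Problem Statement

**Definition 1 (Guarantee).** Fix a CPCTL formula $\Phi$. A state is *failed* if it violates $\mathtt L(\Phi)$. The *risk* of a Markov chain is the probability of reaching a failed state. The *guarantee* of $\Phi$ is

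$$g(\Phi)=1-\sup\{\mathrm{risk}(\mathcal M):\mathcal M\models\Phi\},$$

with $g(\Phi)=1$ if $\Phi$ is unsatisfiable.

Thus $g(\Phi)\ge q$ if and only if $\Phi\models\mathbb P_{\ge q}[\mathbf G\,\mathtt L(\Phi)]$. Our problem is to compute or approximate $g(\Phi)$ from $\Phi$.

**Example 1.** Let $\Psi=\mathbb P_{\ge q}[\mathbf G\,\neg a]$.

- The formula $\mathbb P_{\ge p}[\mathbf G\,\Psi]$ has guarantee $\max(p,q)$. It entails both bounds, and a model may take all the permitted risk in its first step.
- The formula $\mathbb P_{\ge p}[\neg a\,\mathbf C\,\Psi]$ has guarantee $pq$. A worst model fails with probability $1-p$ in its first step, and otherwise with probability $1-q$ in its second.

### 4.2 Structural Properties

Given a chain $\mathcal M$ and a function $\kappa$ from states to $[0,1]$, define $\mathcal M^\kappa$ as follows. Each state $s$ receives an absorbing twin $s^\circ$ with the same label. From $s$, the chain moves to $s^\circ$ with probability $\kappa(s)$, and otherwise moves as in $\mathcal M$. Taking $\kappa(s)=1$ amounts to making $s$ absorbing.

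**Lemma 1 (Freezing).** *If $s\models\Phi$ in $\mathcal M$, then $s$ and $s^\circ$ satisfy $\Phi$ in $\mathcal M^\kappa$. If a path formula has probability $p>0$ from $s$ in $\mathcal M$, it has probability at least $\kappa(s)+(1-\kappa(s))p$ from $s$ in $\mathcal M^\kappa$.*

**Lemma 2 (Finite countermodels).** *If $\Phi\not\models\Psi$ for CPCTL formulas $\Phi,\Psi$, then some finite tree satisfies $\Phi$ and violates $\Psi$. The supremum in Definition 1 may be restricted to finite trees whose failed nodes are leaves.*

Both lemmas are proved in Appendix A. Searching through bounded models gives the following consequence.

**Corollary 1.** *Entailment and equivalence of CPCTL formulas belong to $\Pi^0_1$.*

### 4.3 Computable Cases

**Proposition 1.** *If every path formula of $\Phi$ has the form $\mathbf G\,\Psi$, then $g(\Phi)$ is computable in polynomial time.*

**Proposition 2.** *It is decidable whether $g(\Phi)=1$.*

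**Theorem 1 (Depth two).** *If $\Phi$ has depth at most two, then $g(\Phi)$ is an algebraic number computable from $\Phi$. In particular, $g(\Phi)\ge q$ is decidable for rational $q$.*

The propositions are proved in Appendix A and the theorem in Appendix B.

## 5 From Probabilistic Automata to CPCTL Constraints

Fix a probabilistic automaton $\mathcal A$ with $n$ states. We read a tree from its leaves to its root as a computation. The masses of the labelled leaves below a node form the current memory, and attaching further leaves changes it.

**Definition 2 (Registers and rules).** A *memory* is a vector $y=(t,y_0,y_1,y_2,y_3,z)$ with $t,z\in\mathbb R$ and $y_j\in\mathbb R^n$. Its coordinates are grouped into five registers, with one inequality, or *rule*, per coordinate.

| Register | Coordinates | Rules |
|---|---|---|
| $0$ | $t,\ y_0$ | $t\le0$ and $y_0\le\frac14(y_3-tu)$ |
| $j=1,2$ | $y_j$ | $y_j\le\frac14M_jy_0$ |
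| $3$ | $y_3$ | $y_3\le\frac14(y_1+y_2)$ |
| $4$ | $z$ | $z\le\frac14\iota y_0$ |

Write the rule of coordinate $c$ as $\ell_c(y)\le0$, where $\ell_c$ is the left side minus the right side. Let $\ell_c[c']$ be the coefficient of coordinate $c'$ in $\ell_c$, and put $\beta_c=2\ell_c(\mathbf 1)$. The right side of the rule does not involve $c$, and the absolute values of its coefficients sum to at most $\frac12$. Hence $|\ell_c[c']|\le1$ and $1\le\beta_c\le3$.

**Atoms.** Each coordinate $c\ne z$ has two *rails* $c^+$ and $c^-$. The coordinate $z$ has only the rail $z^+$. The rule of $c$ gives the rails the weights

$$\omega_c(c'^{\pm})=\tfrac14\big(\beta_c\pm\ell_c[c']\big)\in[0,1].$$

Let $N$ be a common denominator of all these weights. Each rail is represented by its own set of $N$ atoms. Let $A$ be the set of all these atoms, let $A_j$ be those of register $j$, and let $d$ be one further atom.

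**Budgets.** Put $q=1/(24n+9)$. Each atom $a$ of $z^+$ has budget $b(a)=2q/N$, and each other atom of $A$ has budget $b(a)=3q/N$. Budgets of sets are sums. There are $8n+2$ rails other than $z^+$, so $b(A)=1-q$.

**Definition 3 (The formula $\Theta_\rho$).** Let $\mathrm{Rule}_c$ be the conjunction of $[B\le\beta_c/4]$ over all $B\subseteq A$ that contain exactly $N\omega_c(v)$ atoms of each rail $v$. For rational $\rho\in(0,1)$, put

$$
\begin{aligned}
D_j&=[\{d\}\le0]\wedge\bigwedge_{c\text{ in register }j}\mathrm{Rule}_c, &
\mathrm{Inv}_j&=\mathbb P_{\ge1}[\mathrm{no}(A_j)\,\mathbf C\,D_j],\\
Z&=[A\le0]\wedge[\{d\}\le\rho], &
\Theta_\rho&=\mathbb P_{\ge1}[\neg d\,\mathbf C\,Z]\wedge\bigwedge_{j=0}^4\mathbb P_{\ge1-b(A_j)}[\mathbf G\,\mathrm{Inv}_j].
\end{aligned}
$$

The formula $\Theta_\rho$ has depth three, and $\mathtt L(\Theta_\rho)=\mathrm{no}(A\cup\{d\})$. It is *negative*, meaning that it is built from negated atoms using $\wedge$, $\mathbb P_{\ge p}[\mathbf G\,\cdot]$ and $\mathbb P_{\ge p}[\cdot\,\mathbf C\,\cdot]$. By induction, erasing atoms from labels preserves negative formulas.

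The invariant $\mathrm{Inv}_j$ asks that register $j$ be changed only where its rules hold. It is necessarily violated at the leaves labelled in $A_j$. Any further violations must be paid for from the unused part of the budget $b(A_j)$.

A finite tree is *simple* if its internal nodes are unlabelled and each leaf carries at most one atom. For a simple tree we use the following notation.

- $x(B)$ is the total mass of the leaves labelled in $B$, which we call $B$-leaves.
- $\sigma(h)$ is the mass of the leaves below $h$ that are not $A$-leaves.
- $Y(h)$ is the memory whose coordinate $c$ is the mass of the $c^+$-leaves below $h$ minus the mass of the $c^-$-leaves below $h$.

**Lemma 3 (Rules).** *In a simple tree, $h\models\mathrm{Rule}_c$ implies $\ell_c(Y(h))\le\beta_c\sigma(h)$, that is, $\ell_c\big(Y(h)-2\sigma(h)\mathbf 1\big)\le0$. The converse holds if the atoms of each rail have equal masses below $h$.*

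*Proof.* Let $X_v$ be the mass of the $v$-leaves below $h$. Average the mass of the $B$-leaves below $h$ over the sets $B$ in $\mathrm{Rule}_c$. The result is

$$\sum_v\omega_c(v)X_v=\tfrac14\Big(\beta_c\big(\mu(h)-\sigma(h)\big)+\ell_c(Y(h))\Big).$$

$\mathrm{Rule}_c$ says that every term of the average is at most $\beta_c\mu(h)/4$, which gives the inequality. Under the equal-mass hypothesis all the terms coincide. ∎

**Theorem 2 (Simulation).**

1. *If $\mathcal A$ is nonempty, then $\Theta_\rho$ has a simple model with $x(a)=b(a)$ for all $a\in A$ and with exactly one $d$-leaf. The parent of this leaf is a child of the root. It moves to the $d$-leaf with probability $\rho$, and otherwise to an unlabelled leaf.*
2. *If $\mathcal A$ is empty, then every simple model of $\Theta_\rho$ satisfies $0\le x(d)\le3\rho\,\big(b(A)-x(A)\big)$.*

The proof is in Appendix C. The second part says that, for an empty automaton, a model can reach $d$ only by giving up part of its budget.

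**Theorem 3 (Depth three).** *Deciding $g(\Phi)\ge q$, given a rational $q$ and a formula $\Phi$ of depth three, is $\Pi^0_1$-complete. So are entailment and equivalence of CPCTL formulas.*

*Proof.* Take $\Phi=\Theta_{1/3}$ and $q=1/(24n+9)$. If $\mathcal A$ is nonempty, Theorem 2(1) gives a model of risk $1-q+x(d)>1-q$.

Suppose $\mathcal A$ is empty. By Lemma 2, it suffices to consider finite trees with unlabelled internal nodes. Erasing all but one atom from each labelled leaf preserves $\Phi$ and the risk, so we may assume the tree is simple. By Theorem 2(2), its risk is $x(A)+x(d)\le b(A)=1-q$.

Hence $g(\Phi)\ge q$ if and only if $\mathcal A$ is empty. This condition is an entailment, and $\Phi\models\Psi$ holds exactly when $\Phi\equiv\Phi\wedge\Psi$. Corollary 1 gives the upper bounds. ∎

## 6 Inapproximability of the Guarantee

The excess risk in Theorem 2(1) may be extremely small. To enlarge it, we run the simulation in repeated *rounds*. The atoms of $A$ become harmless markers, and only $d$ remains a failure.

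### 6.1 A Formula for Repeated Rounds

Fix a rational $\varepsilon\in(0,\frac12)$, and put

$$\rho=\frac{\varepsilon}{3|A|},\qquad K=\Big\lceil\frac1{\rho\varepsilon}\Big\rceil.$$

The set $A$ does not depend on $\rho$, so this is not circular. We replace $d$ by $K$ atoms $d_1,\dots,d_K$ and add an atom $e$ that marks the end of a round. Let

$$\mathrm{ok}=\bigwedge_{i=1}^K\neg d_i,\qquad\mathrm{Bal}=\bigwedge_{i=1}^K[\{d_i\}\le1/K],\qquad\mathrm{End}=e\wedge\mathrm{Bal}.$$

For a negative formula $\Psi$ over $A\cup\{d\}$, define $\widehat\Psi$ by replacing every $\neg d$ with $\mathrm{ok}$ and, recursively, every $\mathbf G\,\Psi_1$ with $\widehat\Psi_1\,\mathbf C\,\mathrm{End}$.

**Definition 4 (The formula $\Phi_\varepsilon$).**

$$
\begin{aligned}
\mathrm{Spend}&=\bigwedge_{a\in A}\mathbb P_{\ge b(a)}\Big[\big(\mathrm{ok}\wedge\neg e\wedge\mathrm{no}(A\setminus\{a\})\big)\ \mathbf C\ (a\wedge\mathrm{Bal})\Big],\\
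\mathrm{Round}&=\widehat\Theta_\rho\wedge\mathrm{Spend},\\
\mathrm{Out}_i&=\mathbb P_{\ge1}[\neg d_i\,\mathbf C\,\mathrm{Round}],\\
\Phi_\varepsilon&=\bigwedge_{i=1}^K\mathbb P_{\ge1-\varepsilon}[\mathbf G\,\mathrm{Out}_i].
\end{aligned}
$$

The formula $\Phi_\varepsilon$ has depth six, and $\mathtt L(\Phi_\varepsilon)=\mathrm{ok}$.

A model could try to evade the simulation in two ways. It could leave budget unused within a round, but $\mathrm{Spend}$ then forces some paths to stay safe forever. It could also fail between rounds, but it must then violate some $\mathrm{Out}_i$ at a state satisfying $\mathrm{Bal}$. This happens with probability at most $\varepsilon$, and only a fraction $1/K$ of those paths can go on to reach $d_i$.

### 6.2 The Gap Theorem

**Theorem 4 (Inapproximability).** *The formula $\Phi_\varepsilon$ is computable from $\mathcal A$ and $\varepsilon$, and has the following properties.*

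1. *If $\mathcal A$ is nonempty, then $\Phi_\varepsilon$ has a finite model of risk $1$. In particular, $g(\Phi_\varepsilon)=0$.*
2. *If $\mathcal A$ is empty, then $g(\Phi_\varepsilon)\ge1-2\varepsilon$.*

The proof is in Appendix D.

**Corollary 2.** *For no $c<\frac12$ is there an algorithm that computes $g$ within additive error $c$. For every fixed rational $r\in(0,1)$, deciding $g(\Phi)\ge r$ is $\Pi^0_1$-complete. Both statements hold for formulas of depth six.*

*Proof.* Apply Theorem 4 with $1-2\varepsilon>2c$ and with $1-2\varepsilon\ge r$, respectively. The upper bound is Corollary 1. ∎

Neither range can be enlarged. The constant answer $\frac12$ has error at most $\frac12$, the case $r=0$ is trivial, and the case $r=1$ is Proposition 2.

## 7 Conclusions

We asked how much plain safety a nested CPCTL specification guarantees. The guarantee can be computed exactly up to depth two, cannot be compared with a threshold from depth three, and cannot be approximated from depth six. A designer who needs a bound on the overall probability of failure should therefore state it as a separate conjunct, because no general procedure can recover it from the rest of the specification.

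Our reductions use an unbounded number of atoms. We leave open whether $g$ can be approximated at depths three to five, and whether entailment between two arbitrary formulas of depth two is decidable.

## References

[1] G. Ohlmann, E. Hamel-De le Court, F. Belardinelli. Synthesis of safety specifications for probabilistic systems. arXiv:2511.16579, 2025.

[2] C. Baier, J.-P. Katoen, H. Hermanns, V. Wolf. Comparative branching-time semantics for Markov chains. *Information and Computation* 200, 2005.

[3] T. Brázdil, V. Brožek, V. Forejt, A. Kučera. Stochastic games with branching-time winning objectives. LICS 2006.

[4] T. Brázdil, V. Forejt, J. Křetínský, A. Kučera. The satisfiability problem for probabilistic CTL. LICS 2008.

[5] M. Chodil, A. Kučera. The satisfiability problem for a quantitative fragment of PCTL. arXiv:2107.03794, 2021.

[6] M. Chodil, A. Kučera. The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648, 2024.

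[7] M. Chodil, A. Kučera. The satisfiability and validity problems for probabilistic computational tree logic are highly undecidable. arXiv:2504.19207, 2025.

[8] A. Condon, R. J. Lipton. On the complexity of space bounded interactive proofs. FOCS 1989.

[9] R. Freivalds. Probabilistic two-way machines. MFCS 1981.

[10] J.-P. Katoen, L. Song, L. Zhang. Probably safe or live. arXiv:1401.7171, 2014.

[11] J. Křetínský, A. Rotar. The satisfiability problem for unbounded fragments of probabilistic CTL. arXiv:1806.11418, 2018.

[12] M. Nasu, N. Honda. Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. *Information and Control* 15, 1969.

[13] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

[14] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. 1951.

## Appendix A. Properties of CPCTL Formulas

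**Proof of Lemma 1.** If $s\models\Phi$, then $s^\circ$ is absorbing and satisfies $\mathtt L(\Phi)$, so it satisfies $\Phi$. For $s$ itself we use induction on $\Phi$. Only the case $\mathbb P_{\ge p}[\varphi]$ needs an argument.

Sample a path $\xi'$ of $\mathcal M^\kappa$ by sampling a path $\xi$ of $\mathcal M$ and stopping it with independent coins. Suppose that $\xi\models\varphi$ and that some position of $\xi'$ violates the guard. This position holds a state $\xi_i$ or its twin. By induction, $\xi_i$ violates the guard in $\mathcal M$. Hence some $\xi_j$ with $j<i$ satisfies the goal in $\mathcal M$, and so also in $\mathcal M^\kappa$. Thus $\xi'\models\varphi$.

If $\varphi$ has positive probability from $s$, then $s$ satisfies its guard. The path that is stopped at once therefore also satisfies $\varphi$, which gives the stated bound. ∎

**Proof of Lemma 2.** Unfold a countermodel into a possibly infinite tree. We claim that if $s\not\models\Psi$, there is a finite set $F$ of nodes such that $s$ still violates $\Psi$ whenever any nodes outside $F$ are made absorbing.

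We use induction on $\Psi$. Literals and conjunctions are immediate. For $\mathbb P_{\ge p}[\varphi]$, the paths violating $\varphi$ form a countable union of cylinders $s_0\cdots s_m$ in which $s_m$ violates the guard and $s_0,\dots,s_{m-1}$ violate the goal. Finitely many of these cylinders already have total probability greater than $1-p$. Let $F$ contain their nodes, together with the sets that the induction hypothesis provides for these finitely many violations.

Apply the claim at the root and close $F$ under ancestors. Make all other nodes absorbing, and merge absorbing siblings with equal labels. The reachable part is a finite tree. It violates $\Psi$, and it satisfies $\Phi$ by Lemma 1.

For the second statement, take $\Psi=\mathbb P_{\ge r}[\mathbf G\,\mathtt L(\Phi)]$ for rational $r\in(g(\Phi),1]$, and then make the failed nodes absorbing. This last step preserves $\Phi$ and the risk. ∎

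**Proof of Proposition 1.** We may assume that $\mathtt L(\Phi)$ is consistent. Take a variable $x_l\ge0$ for each literal $l$ of $\mathtt L(\Phi)$. We claim that $1-g(\Phi)$ is the maximum of $\sum_lx_l$ subject to $\sum_lx_l\le1$ and

$$\sum_{l\text{ in }\mathtt L(\Psi)}x_l\le1-p\qquad\text{for every subformula }\mathbb P_{\ge p}[\mathbf G\,\Psi].$$

The formula $\Phi$ entails each of these subformulas, and hence each $\mathbb P_{\ge p}[\mathbf G\,\mathtt L(\Psi)]$. Given a model, charge each failing path to one literal that it violates. This gives a feasible $x$ whose sum is the risk.

Conversely, given a feasible $x$, take a root satisfying $\mathtt L(\Phi)$. With probability $x_l$ it moves to a leaf whose label differs only in $l$, and with the remaining probability to a leaf with the same label. By induction, the root satisfies all the listed subformulas, and hence $\Phi$. ∎

**Proof of Proposition 2.** Obtain $\Phi^\flat$ by recursively replacing each operator with threshold below $1$ by its guard. Then $\Phi\models\Phi^\flat$, and the two formulas have the same literal projection.

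Let $\kappa<1$ be a constant at least as large as every threshold below $1$. We claim that if $s\models\Psi^\flat$ in $\mathcal M$, for a subformula $\Psi$, then $s$ and $s^\circ$ satisfy $\Psi$ in $\mathcal M^\kappa$. This follows by induction. For a threshold below $1$, the path that is stopped at once suffices. For threshold $1$, use the coupling in the proof of Lemma 1.

If $\mathcal M$ has positive risk, so does $\mathcal M^\kappa$. Hence $g(\Phi)<1$ if and only if $\Phi^\flat\wedge\mathbb P_{>0}[\mathbf F\,\neg\mathtt L(\Phi)]$ is satisfiable. This formula has only thresholds $0$ and $1$, and satisfiability of such PCTL formulas is decidable [4]. ∎

## Appendix B. The Depth-Two Theorem

We show that the supremum in Definition 1 can be restricted to chains of computably bounded size. Then $g(\Phi)$ is effectively definable in the first-order theory of the reals, which proves Theorem 1.

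Call the top-level path formulas of $\Phi$ *outer* and the others *inner*. We treat different occurrences as different formulas, and let $k$ be their total number. The guards and goals of inner formulas are propositional.

**Creating slack.** Take a finite tree satisfying $\Phi$ whose failed nodes are leaves. Apply Lemma 1 with a small constant $\kappa>0$ at the internal nodes. The risk and the probabilities of inner formulas depend continuously on $\kappa$, and any such probability in $(0,1)$ increases strictly. At leaves these probabilities are $0$ or $1$. So, at an arbitrarily small loss of risk, we may assume:

(S) If an inner formula has threshold $p<1$, its probability differs from $p$ at every node.

**Phases.** A node *decides* a path formula if it violates the guard or satisfies the goal. We define the following.

- $\mathrm{Top}(h)$ is the set of outer formulas not decided on the branch from the root to $h$, inclusive.
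- A *reset* is the root or a node where $\mathrm{Top}$ changes.
- $\mathrm{In}(h)$ is the set of inner formulas not decided on the branch from the last reset to $h$, inclusive.
- $\mathrm{Gd}(h)$ is the set of inner formulas that occur in guards of formulas in $\mathrm{Top}(h)$.

A *phase* is a maximal connected set of internal nodes on which $\mathrm{Top}$ and $\mathrm{In}$ are constant. Along a branch, $\mathrm{Top}$ decreases, and $\mathrm{In}$ decreases between resets. So a branch meets at most $(k+1)^2$ phases.

An *entry* is a leaf or the top node of a phase. The formulas *relevant* at an entry with parent $h$ are those of $\mathrm{Top}(h)\cup\mathrm{In}(h)\cup\mathrm{Gd}(h)$. At the root, the outer formulas are relevant. In addition, $\mathbf F\neg\mathtt L(\Phi)$ is relevant at every entry.

Working upwards, we build for each entry $r$ a chain whose initial state $r'$ has the label of $r$ and satisfies

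$$\mathbb P(\chi\mid r')\ge\mathbb P(\chi\mid r)\tag{2}$$

for all $\chi$ relevant at $r$. Leaves are kept as they are.

**Replacing a phase by a cycle.** Let $R$ be the phase with top node $r$, and write $\mathrm{Top},\mathrm{In},\mathrm{Gd}$ for its three sets. The nodes through which paths leave $R$ are entries, and all formulas of these three sets are relevant there.

By Carathéodory's theorem, we can choose such entries $v_1,\dots,v_m$, with $m\le k+2$, and positive weights $\lambda_i$ summing to $1$, with the following property. For each of the $k+1$ path formulas $\chi$ under consideration, $\sum_i\lambda_i\mathbb P(\chi\mid v_i)$ is the expected probability of $\chi$ at the first node outside $R$ on a path from $r$.

Form a cycle from copies of the following nodes, in this order:

1. the node $r$, whose copy is $r'$;
2. for each $\varphi\in\mathrm{Gd}$ whose goal holds somewhere in $R$, one node of $R$ satisfying that goal;
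3. the parents of $v_1,\dots,v_m$, whose copies we call $h_1,\dots,h_m$.

For a small $\tau>0$, the state $h_i$ moves to $v_i'$ with probability $\tau\lambda_i/(1-\tau\sum_{l<i}\lambda_l)$. All remaining probability goes to the next state of the cycle. From $r'$, the cycle is left towards $v_i'$ with probability exactly $\lambda_i$. From its other states, this probability tends to $\lambda_i$ as $\tau\to0$.

Let $\chi$ be $\mathbf F\neg\mathtt L(\Phi)$, or a formula of $\mathrm{Top}\cup\mathrm{In}\cup\mathrm{Gd}$ that no node of $R$ decides. Then

$$\mathbb P(\chi\mid r)=\sum_i\lambda_i\mathbb P(\chi\mid v_i)\le\sum_i\lambda_i\mathbb P(\chi\mid v_i').\tag{3}$$

If $\chi$ is not outer, the right side equals $\mathbb P(\chi\mid r')$, so (2) holds for $\chi$.

**The guards of $\mathrm{Top}$ hold on the cycle.** These guards hold throughout $R$, so their literals hold on the cycle. Consider a conjunct $\mathbb P_{\ge p}[\varphi]$ of such a guard. The guard of $\varphi$ holds on $R$, and hence on the cycle. There are three cases.

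- If $p=1$, then for each $i$, either $h_i$ satisfies the goal of $\varphi$, or $\mathbb P(\varphi\mid v_i)=1$ and so $\mathbb P(\varphi\mid v_i')=1$. Thus $\varphi$ has probability $1$ on the whole cycle.
- If $p<1$ and the goal of $\varphi$ holds somewhere in $R$, then it holds somewhere on the cycle. The probability of $\varphi$ tends to $1$ at every state of the cycle as $\tau\to0$.
- Otherwise, no node of $R$ decides $\varphi$. Its probability at every state of the cycle tends to the right side of (3), which exceeds $p$ by (S).

Fix $\tau$ small enough that all these guards hold on the cycle. Then (3) gives (2) for every $\chi\in\mathrm{Top}$.

**The remaining relevant formulas.** Let $\varphi$ be inner, and suppose that it is relevant at $r$ or that $r$ is a reset. If $r$ decides $\varphi$, its probability is fixed by the label of $r$. Otherwise $\varphi\in\mathrm{In}\cup\mathrm{Gd}$. If no node of $R$ decides it, (3) applies. If some node does, then $\varphi\in\mathrm{Gd}$ and that node satisfies its goal. The order of the cycle then gives $\mathbb P(\varphi\mid r')=1$. So (2) holds for $\varphi$ in all cases.

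Finally, let $\psi$ be outer, relevant at $r$, and not in $\mathrm{Top}$. Then $r$ decides $\psi$ and is a reset. If $r$ violates the guard, (2) is trivial. Otherwise $r$ satisfies both the guard and the goal. So does $r'$, because at a reset (2) holds for every inner formula.

At the root we obtain a model of $\Phi$ whose risk has not decreased. Each cycle has at most $2k+3$ states and $k+2$ exits, so the model has at most $(2k+3)(k+2)^{(k+1)^2+1}$ states. ∎

## Appendix C. The Simulation Theorem

### C.1 Proof of Completeness

We prove Theorem 2(1). Let $\iota M_wu>0$.

**A sequence of memories.** To *update* a register means to assign to its $y$- or $z$-coordinates the right sides of their rules. When updating register $0$, we first choose a value $t\le0$. After an update, the rules of the updated register hold.

Start from $y^0=0$, and update register $0$ with $t=-\theta$ for a small rational $\theta>0$. Now $y_0=\theta u/4$ and $y_1=y_2=y_3=0$. All later updates of register $0$ use $t=0$.

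Suppose that $y_0=v$ and $y_1=y_2=y_3=0$. For $j\in\{1,2\}$, the updates $j,0,3,j,0,3$ successively set

$$y_j=\tfrac14M_jv,\quad y_0=0,\quad y_3=\tfrac1{16}M_jv,\quad y_j=0,\quad y_0=\tfrac1{64}M_jv,\quad y_3=0.$$

Do this for the letters of $w$ from last to first, and then update register $4$. We obtain memories $y^0,\dots,y^m$. The coordinate $z$ changes only in the last step, to

$$2\eta:=\tfrac{\theta}{16}\,64^{-|w|}\,\iota M_wu>0.$$

All changes are proportional to $\theta$. Choose $\theta$ so that $\sum_i\|y^i-y^{i-1}\|_1\le q$. In particular, $\eta<q$.

**The tree.** Take unlabelled nodes $h_0,\dots,h_{m+1}$, where $h_{i-1}$ is a child of $h_i$. To *put mass on a rail* at a node means to attach one leaf for each atom of the rail and divide the mass equally among them. Leaves of mass zero are omitted.

- At $h_0$, attach an unlabelled leaf of mass $q-\eta$, and put mass $2(q-\eta)$ on every positive rail.
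- At $h_i$ for $1\le i\le m$, put the positive and negative parts of $y^i-y^{i-1}$ on the positive and negative rails, respectively.
- At $h_{m+1}$, put on every rail other than $z^+$ the mass needed to bring its total to $3q$. This amount is nonnegative by the choice of $\theta$.

The rail $z^+$ has total mass $2(q-\eta)+2\eta=2q$. So $x(a)=b(a)$ for all $a\in A$, and $\mu(h_{m+1})=(1-q)+(q-\eta)=1-\eta$.

Add an unlabelled root with two children: $h_{m+1}$, and an unlabelled node $o$ of mass $\eta$. The children of $o$ are a $d$-leaf of mass $\rho\eta$ and an unlabelled leaf.

**Verification.** No $d$-leaf lies below any $h_i$. For $i\le m$ we have $Y(h_i)-2\sigma(h_i)\mathbf 1=y^i$. By Lemma 3, $h_0$ satisfies every $D_j$, and $h_i$ satisfies $D_j$ for the register $j$ updated at step $i$.

All coordinates of $Y(h_{m+1})$ other than $z$ vanish, and the rules of registers $0,\dots,3$ do not involve $z$. So $h_{m+1}$ satisfies $D_0,\dots,D_3$.

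Hence the parent of every $A_j$-leaf satisfies $D_j$. It follows that $\mathrm{Inv}_j$ fails only at the $A_j$-leaves, whose mass is $b(A_j)$. Finally, $o\models Z$. So the root satisfies $\Theta_\rho$. ∎

### C.2 Proof of Soundness

We prove Theorem 2(2). Let $\mathcal A$ be empty, and fix a simple model of $\Theta_\rho$. Every $A_j$-leaf violates $\mathrm{Inv}_j$, so $x(A_j)\le b(A_j)$. Put

$$\delta=b(A)-x(A)\ge0,\qquad\bar\sigma=1-x(A)-\frac{x(d)}\rho=q+\delta-\frac{x(d)}\rho.$$

**Step 1.** *Let $U$ be an antichain each of whose nodes satisfies some $D_j$ and has an $A$-leaf below it. Then $\sigma(U)\le\bar\sigma$.*

Let $U_Z$ consist of the topmost nodes that satisfy $Z$ and have a $d$-leaf below them. Every $d$-leaf lies below $U_Z$, so $\mu(U_Z)\ge x(d)/\rho$. No $A$-leaf lies below $U_Z$, and no $d$-leaf lies below $U$. Hence no branch meets both $U$ and $U_Z$.

The $A$-leaves, the leaves below $U_Z$, and the leaves counted by $\sigma(U)$ are therefore three disjoint sets. This gives $x(A)+x(d)/\rho+\sigma(U)\le1$, as required.

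**Step 2.** *Call an $A_j$-leaf wasted if one of its ancestors violates $\mathrm{Inv}_i$ for some $i\ne j$. The wasted leaves have total mass at most $\delta$.*

The branches that meet a violation of $\mathrm{Inv}_i$ have mass at most $b(A_i)$, and they include all branches ending in $A_i$-leaves. Those that end elsewhere thus have mass at most $b(A_i)-x(A_i)$. Sum over $i$.

**Step 3.** Call a node *good* if it satisfies every $\mathrm{Inv}_i$. The root is good. Consider the finite set of memories

$$\mathcal Y=\{Y(U)-2\bar\sigma\mathbf 1:\ U\text{ an antichain of good nodes}\}.$$

*For every $y\in\mathcal Y$ and every register $j$, some $y'\in\mathcal Y$ satisfies the rules of register $j$ and differs from $y$ by at most $\delta$ in each coordinate of that register.*

Let $y$ come from $U$. Consider an $A_j$-leaf that is not wasted and lies below some $h\in U$. Since $h\models\mathrm{Inv}_j$, the branch from $h$ to this leaf contains an internal node satisfying $D_j$. Let $h'$ be the first one, possibly $h$ itself. It satisfies the guard and the goal of $\mathrm{Inv}_j$, and hence $\mathrm{Inv}_j$. It satisfies the other invariants because the leaf is not wasted.

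The nodes $h'$ obtained in this way form an antichain $U'$ of good nodes. Let $y'\in\mathcal Y$ be the corresponding memory. Every $A_j$-leaf below $U'$ is below $U$, and every $A_j$-leaf below $U$ but not below $U'$ is wasted. So Step 2 bounds the difference between $y$ and $y'$ on register $j$.

For a coordinate $c$ of register $j$, Lemma 3 and Step 1 give

$$\ell_c(Y(U'))\le\beta_c\,\sigma(U')\le\beta_c\bar\sigma=\ell_c(2\bar\sigma\mathbf 1).$$

Thus $\ell_c(y')\le0$.

**Step 4.** For $v\in\mathbb R^n$, put

$$\mathrm{val}(v)=\max\Big(0,\ \sup_w\iota M_wv\Big).$$

This function is monotone, subadditive and positively homogeneous. It satisfies $\iota v\le\mathrm{val}(v)\le\|v\|_\infty$ and $\mathrm{val}(M_jv)\le\mathrm{val}(v)$. Since $\mathcal A$ is empty, $\mathrm{val}(u)=0$.

Let $V$ be the maximum of $\mathrm{val}(y_j)$ over $y\in\mathcal Y$ and $0\le j\le3$. If $y'\in\mathcal Y$ satisfies the rules of a register $j\le3$, then $\mathrm{val}(y'_j)\le V/2$ by Definition 2. For $j=0$ this uses $t'\le0$, which gives $\mathrm{val}(-t'u)=0$. Step 3 now yields $V\le\delta+V/2$, so $V\le2\delta$.

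Finally, let $y\in\mathcal Y$ come from the root. Step 3 for register $4$ shows that its coordinate $z$ satisfies

$$z\le\delta+V/4\le\tfrac32\delta.$$

On the other hand, $x(A_4)\ge b(A_4)-\delta=2q-\delta$, so

$$z=x(A_4)-2\bar\sigma\ge\frac{2x(d)}\rho-3\delta.$$

Together these give $x(d)\le\frac94\rho\delta\le3\rho\delta$. ∎

## Appendix D. The Gap Theorem

### D.1 Proof of Completeness

We prove Theorem 4(1). Take the tree of Theorem 2(1), and let $o$ be the parent of its $d$-leaf. Replace the subtree at $o$ by $K$ copies of equal mass, with roots $o_1,\dots,o_K$. The resulting tree $T$ still satisfies $\Theta_\rho$.

Turn $T$ into a finite chain $\mathcal M$ as follows. The $d$-leaf below $o_i$ is relabelled $d_i$ and stays absorbing. Every other leaf moves with probability $1$ to a new state $s_e$ labelled $\{e\}$, and $s_e$ moves to the root.

From the root, $\mathcal M$ fails almost surely, and by symmetry it reaches each $d_i$ with probability $1/K$. So $\mathrm{Bal}$ holds at $s_e$ and at its predecessors, and $s_e\models\mathrm{End}$. By induction, $s_e\models\widehat\Psi$ for every negative formula $\Psi$ over $A\cup\{d\}$.

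We claim that if $v\models\Psi$ in $T$, with $\Psi$ negative, then $v\models\widehat\Psi$ in $\mathcal M$. We use induction on $\Psi$, where literals and conjunctions are immediate. Follow a path of $\mathcal M$ from $v$ until it first reaches a leaf of $T$. Suppose that the corresponding path of $T$ satisfies $\Psi_1\,\mathbf C\,\Psi_2$ or $\mathbf G\,\Psi_1$. Then either the translated goal is reached on this portion, with $\widehat\Psi_1$ holding up to and including that point, or $\widehat\Psi_1$ holds on the whole portion. In the latter case, the path either stays in its absorbing state or moves to $s_e$, where the translated guard and goal both hold. This proves the claim.

So the root satisfies $\widehat\Theta_\rho$. It also satisfies $\mathrm{Spend}$: the branches ending in $a$-leaves have mass $b(a)$, and they satisfy the path formula for $a$. Hence the root satisfies $\mathrm{Round}$.

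From any state other than $o_i$ and the $d_i$-state, every path to $d_i$ passes through the root. So $\mathrm{Out}_i$ can fail only at these two states. The chain reaches $d_i$ only through $o_i$, and each visit to $o_i$ leads to $d_i$ with probability $\rho$. Therefore

$$\mathbb P(\mathbf F\,\neg\mathrm{Out}_i)\le\frac1{K\rho}\le\varepsilon.$$

Thus $\mathcal M\models\Phi_\varepsilon$. ∎

### D.2 Proof of Soundness

We prove Theorem 4(2). Let $\mathcal A$ be empty. By Lemma 2, it suffices to bound the risk of a finite tree $T\models\Phi_\varepsilon$ whose failed nodes are leaves.

**Rounds.** A *stop node* is a leaf, or a node that satisfies $\mathrm{Bal}$ and carries an atom of $A\cup\{e\}$. A node satisfying $\mathrm{Round}$ satisfies all the guards in $\mathrm{Spend}$, so it carries no such atom. Hence an internal node satisfying $\mathrm{Round}$ is not a stop node.

On each branch, the first round starts at the first internal node satisfying $\mathrm{Round}$, and ends at the next stop node. The next round starts at the next internal node satisfying $\mathrm{Round}$, and so on. Whether a node starts a round depends only on the branch leading to it. Each leaf ends at most one round.

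**Each round is a model of $\Theta_\rho$.** Let $h$ start a round. Form a simple tree $T_h$ by cutting the subtree at $h$ at the first stop node of each branch. Erase the labels of its internal nodes. Label a leaf of $T_h$ by $d$ if it is failed in $T$. Otherwise label it by one of its atoms from $A$, or leave it unlabelled if it has none.

We claim that if a node $v$ of $T_h$ satisfies $\widehat\Psi$ in $T$, with $\Psi$ negative, then it satisfies $\Psi$ in $T_h$. Again we use induction, and only probabilistic operators need an argument. Take a path of $T$ from $v$ that satisfies the translation of $\Psi_1\,\mathbf C\,\Psi_2$ or of $\mathbf G\,\Psi_1$, and cut it at its first stop node.

Suppose that a node of the cut path violates $\Psi_1$ in $T_h$. By induction it violates $\widehat\Psi_1$ in $T$, so a strictly earlier node $v'$ satisfies the translated goal. This node is not a stop node, so it does not satisfy $\mathrm{End}$. The path formula is therefore $\Psi_1\,\mathbf C\,\Psi_2$, and $v'\models\Psi_2$ in $T_h$ by induction. So the cut path satisfies the original path formula, which proves the claim. In particular, $T_h\models\Theta_\rho$.

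**Failures that end a round.** Let $s_h$ be the probability, from $h$, that the round ends in a leaf of $T$ that is not failed. Fix $a\in A$, and consider a path from $h$ that satisfies the path formula for $a$ in $\mathrm{Spend}$. The goal of that formula holds only at stop nodes, so its guard holds at the node that ends the round.

That node is therefore not failed, and it carries no atom of $A\cup\{e\}$ other than $a$. Either it is a leaf of $T$, or it carries $a$ and is labelled $a$ in $T_h$. Hence $x(a)+s_h\ge b(a)$ in $T_h$. Summing over $a$ and applying Theorem 2(2) gives

$$x(d)\le3\rho\,|A|\,s_h=\varepsilon s_h.$$

Multiply by $\mu(h)$ and sum over all nodes $h$ that start a round. Each leaf ends at most one round, so $\sum_h\mu(h)s_h\le1$. The failed leaves that end a round thus have total mass at most $\varepsilon$.

**The other failures.** Consider a leaf that carries $d_i$ and ends no round. The root satisfies $\mathrm{Out}_i$, so the branch to this leaf contains at least one round. The last one ends at an internal stop node $v$, and so $v\models\mathrm{Bal}$. No node from $v$ down to the parent of the leaf satisfies $\mathrm{Round}$. Hence $v\not\models\mathrm{Out}_i$.

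The leaf therefore lies below the antichain of topmost nodes that satisfy $\mathrm{Bal}$ and violate $\mathrm{Out}_i$. This antichain has mass at most $\varepsilon$, because the root satisfies $\mathbb P_{\ge1-\varepsilon}[\mathbf G\,\mathrm{Out}_i]$. By $\mathrm{Bal}$, the leaves below it that carry $d_i$ have mass at most $\varepsilon/K$. Summing over $i$, the failed leaves that end no round have mass at most $\varepsilon$.

The risk of $T$ is thus at most $2\varepsilon$, and so $g(\Phi_\varepsilon)\ge1-2\varepsilon$. ∎
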